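# Typical strings of high m-sophistication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strings of high $m$-sophistication are rare under a universal semimeasure $m$. This paper asks what they look like when they do occur. Asymptotically, almost all of them are merely long: their $m$-sophistication is a function of their length. The strings of $m$-sophistication above $k$ have mass $(\lambda+o(1))2^{-k}$, and a formula for $\lambda$ is given. Moreover, the complexity of long strings can usually be computed. For every $\varepsilon>0$, some total computable function equals $K(x)$ exactly on all but a fraction $\varepsilon$ of the $m$-mass of the strings longer than $n$, for all $n$ at once. The same holds for plain complexity. For $K$, the least limiting error of a $k$-bit program is $2^{-k\pm O(\log k)}$. Finally, sophistication, defined with computable probability distributions and a sufficiently large constant slack, has asymptotically the same tail as length. Hence no computable, nondecreasing, unbounded function of it is a sumtest for $m$.

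## Introduction

The prefix complexity $K(x)$ can be approximated from above. The $m$-sophistication of $x$, introduced by Bauwens [4], counts the bits of the halting probability that are needed to know when to stop. In [4] it is shown that high values are rare. The question considered here is what a string drawn from $m$ looks like *given* that its $m$-sophistication is high. The answer bears on three topics.

- High complexity of complexity, $K(K(x)|x)$, requires high $m$-sophistication. This underlies Gács's theorem that it exceeds $k$ only with probability $2^{-k+O(\log k)}$ [9,4]. That bound says nothing after conditioning on a much rarer event. In another direction, Solovay found a computable upper bound for $K$ that is tight within a constant infinitely often, and time-bounded complexity is such a bound [7,11]. These results do not tell whether a computable function can be right on most long strings.
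- Barmpalias and Lewis-Pye proved that the approximation errors of two random lower semicomputable reals have a limiting ratio [3], see also [12,1]. The tail of a semimeasure is a different quantity, because mass enumerated late may go to short strings. Estimates of such tails within constant factors play a central role in Vovk's recent work [13,14].
- Sophistication and Busy Beaver depth agree if slack and value may change by $O(\log l(x))$ [2]. With constant slack, and conditionally on the length, sophistication infinitely often exceeds any fixed power of $m$-sophistication [5]. It is suggested in [4] that sophistication is not a sumtest. Vovk [13] showed that a constant fraction of the complex objects are typical for no simple finite set. He also showed that objects typical for no simple probability distribution are exponentially rare, if a logarithmic deficiency is allowed.

*Overview and results.* Section 1 shows that most of the mass of long strings is enumerated within a computable time, and determines the asymptotic tail of every lower semicomputable semimeasure. Section 2 deduces that prefix and plain complexity can be computed exactly on a fraction $1-\varepsilon$ of every tail of $m$. Gács's bound holds in the limit of long strings, where its exponent is optimal, but it does not hold uniformly over the tails. Section 3 shows that conditioning on high $m$-sophistication is asymptotically the same as conditioning on length. It also shows that the sophistication of a typical long string, with probability distributions as models and constant slack, is of Busy Beaver size in its $m$-sophistication. No rate of convergence is claimed for these limits.

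*Definitions and notation.* Strings are identified with natural numbers, and $l(x)$ is the length of $x$. Fix an optimal prefix-free machine $\Phi$ that reads and writes at most $t$ bits in $t$ steps. Let $K_t(x)$ be the least length of a program that prints $x$ in fewer than $t$ steps, or $\infty$ if there is none, and let $K(x)=\lim_tK_t(x)$. Plain complexity is denoted by $C$. The complexity $K(f)$ of a computable function is the least complexity of an index for it. Real functions are computed by algorithms that return rational approximations with any requested precision.

The relations $\leqslant^+$ and $\leqslant^*$ hold up to an additive and a multiplicative constant. These constants may depend on the objects fixed in a statement, but not on $x,n,j,k$. The notation $a_n\sim b_n$ means $a_n/b_n\to1$.

A semimeasure is a nonnegative function on strings with sum at most 1, and a probability distribution has sum exactly 1. An *enumeration* of a semimeasure $P$ is a computable rational function $P_t(x)$ that is nondecreasing in $t$, tends to $P(x)$, and vanishes if $t=0$ or $l(x)>t$. Fix any universal lower semicomputable semimeasure $m$ and any enumeration of it. By the coding theorem, $m(x)=^*2^{-K(x)}$. Let

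$$\Omega_t=\sum_xm_t(x),\qquad \Omega=\sum_xm(x),\qquad R_t=\Omega-\Omega_t,\qquad L_n=\{x:l(x)>n\}.$$

The *density* of a set $A$ of strings is

$$D(A)=\lim_{n\to\infty}\frac{m(A\cap L_n)}{m(L_n)},$$

if the limit exists. The upper and lower limits are written $\overline D(A)$ and $\underline D(A)$.

## 1 Halting probability and tails of semimeasures

The real $\Omega$ is Martin-Löf random [4,8], so the following result applies.

**Theorem 1 (Barmpalias and Lewis-Pye [3], see also [12]).** *Let $\alpha_t$ be a computable nondecreasing sequence of rationals with finite limit $\alpha$. Then*

$$\partial\alpha=\lim_{t\to\infty}\frac{\alpha-\alpha_t}{R_t}$$

*exists, is finite, and does not depend on the sequence chosen for $\alpha$.*

Clearly $\partial$ is additive and vanishes on rationals. For every computable, nondecreasing, unbounded $f$, the sequence $\Omega_{f(n)}$ also approximates $\Omega$. Hence

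$$R_{f(n)}\sim R_n.\tag{1}$$

If $b_s\geqslant0$ is lower semicomputable and summable, then $b_s\leqslant^*m(0^s)$, and therefore

$$\sum_{s>n}b_s\leqslant^*m(L_n)\leqslant R_n.\tag{2}$$

Taking $b_s=\Omega_s-\Omega_{s-1}$ gives $m(L_n)=^*R_n$.

**Definition 1.** *An array is a computable function $w(v,s)$, for integers $v\geqslant0$ and $s\geqslant1$, with nonnegative rational values and finite sum $|w|$, that vanishes for $v>s$. For a condition $E$ on $(v,s)$, let $w[E]$ be the sum of the entries satisfying $E$. Let*

$$q(w)=\inf_u\partial w[v>u]=\partial|w|-\sum_u\partial w[v=u].$$

One may think of $w(v,s)$ as the mass given at time $s$ to objects of size $v$. If $E$ is decidable, then $\partial w[E]=\lim_nw[E,\,s>n]/R_n$.

The next lemma is the main step. A greedy procedure tries to cut time into blocks, such that most mass in a block goes to sizes that are new in that block. The procedure may get stuck. In that case it produces a lighter series whose tail is still heavy, and by (2) this can happen only a limited number of times. The dichotomy is in the spirit of the proof of the Kučera–Slaman theorem and of the nonrandomness criterion in [8, Theorem 12].

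**Lemma 1.** *Let $w$ be an array and $q=q(w)$. For every $j\geqslant1$ there is a computable nondecreasing $f$ with $f(v)\geqslant v$ such that*

$$K(f)\leqslant^+j+3\log j\qquad\text{and}\qquad\partial w[s\leqslant f(v)]\geqslant(1-2^{-j})q.$$

*Proof.* It suffices to treat $q>0$ and large $j$. Let $\theta=1-2^{-j}$. A *clock* is a computable sequence $a=(a_s)_{s\geqslant1}$ of nonnegative rationals with finite sum $|a|$.

The *cuts* of a clock are defined recursively. The first cut is 0. The cut following $u$ is the least $t>u$, if there is one, with

$$w[v>u,\ s\leqslant t]\ \geqslant\ \theta\sum_{u<s\leqslant t}a_s.\tag{3}$$

The set of cuts is decidable, but it may be finite. Define a new clock $a'$ as follows. If $t$ is a cut, let $a'_t=0$. Otherwise let $a'_t=w[v>u,\ s=t]$, where $u$ is the last cut before $t$. An index for $a'$ is computable from $j$ and an index for $a$. Three facts are needed.

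(i) *$|a'|\leqslant\theta|a|$.* If $u$ is a cut and $(u,t]$ contains no cut, then

$$\sum_{u<s\leqslant t}a'_s=w[v>u,\ s\leqslant t]\leqslant\theta\sum_{u<s\leqslant t}a_s.$$

Sum this over the blocks between cuts, including the final infinite block if there is one.

(ii) *If there is a last cut $u$, then $\partial|a'|\geqslant q$.* Indeed, $a'_t=w[v>u,\ s=t]$ for all $t>u$, so $\partial|a'|=\partial w[v>u]$.

(iii) *If there are infinitely many cuts, and $f(v)$ is the least cut that is at least $v$, then $\partial w[s\leqslant f(v)]\geqslant\theta\,\partial|a|$.* For consecutive cuts $u<u'$ and $s\in(u,u']$, the condition $s\leqslant f(v)$ is equivalent to $v>u$. Summing (3) over the blocks after a cut $u$ gives

$$w[s\leqslant f(v),\ s>u]\geqslant\theta\sum_{s>u}a_s.$$

Divide by $R_u$ and let $u$ tend to infinity along the cuts.

Now start from $a^{j,0}_t=w[s=t]$ and iterate, letting $a^{j,r+1}=(a^{j,r})'$. These clocks are computable uniformly in $j$ and $r$, and $\partial|a^{j,0}|\geqslant q$. Let $b^j$ be the clock obtained after $j2^j$ iterations. By (i), $|b^j|\leqslant e^{-j}|w|$. Thus $s\mapsto\sum_j2^jb^j_s$ is lower semicomputable and summable, and (2) gives

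$$\partial|b^j|\leqslant^*2^{-j}.$$

For large $j$ this implies $\partial|b^j|<q$. Hence there is an $r<j2^j$ with

$$\partial|a^{j,r}|\geqslant q>\partial|a^{j,r+1}|.$$

By (ii), the clock $a^{j,r}$ has infinitely many cuts, and (iii) provides $f$. An index for $f$ is computable from $(j,r)$, and $K(j,r)\leqslant^+2\log j+\log(j2^j)$. □

The proof shows that one of $j2^j$ explicit candidates works. It does not tell which one.

**Proposition 1.** *Let $w,q,j,f$ be as in Lemma 1.*

*(a) $w[v>n]/R_n\to q$.*

*(b) $\limsup_nw[v>n,\ s>f(v)]/R_n\leqslant2^{-j}q$.*

*(c) If every row sum $w[v=u]$ is rational, then $w[v\leqslant n<s]=o(R_n)$ and $\partial w[s>f(v)]\leqslant2^{-j}q$.*

*Proof.* For $n\geqslant u$ one has $w[v>n]\leqslant w[v>u,\ s>n]$. So the upper limit in (a) is at most $q$. Since $f(n)<s\leqslant f(v)$ implies $v>n$,

$$w[v>n,\ s\leqslant f(v)]\geqslant w[s\leqslant f(v),\ s>f(n)].$$

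By (1), the right side divided by $R_n$ tends to $\partial w[s\leqslant f(v)]\geqslant(1-2^{-j})q$. As $j$ is arbitrary, (a) follows, and (b) follows by subtraction.

In (c) one has $q=\partial|w|$. The first claim follows from (a) and $w[v\leqslant n<s]=w[s>n]-w[v>n]$. The second follows from Lemma 1. □

The first part of the next theorem says that the tail of a semimeasure measures the failure of $\partial$ to be countably additive.

**Theorem 2.** *Let $P$ be a semimeasure with an enumeration $P_t$.*

*(a) The tail of $P$ satisfies*

$$\lim_{n\to\infty}\frac{P(L_n)}{R_n}=\partial\Big(\sum_xP(x)\Big)-\sum_x\partial P(x).$$

*(b) For every $j\geqslant1$ there is a computable $f$ with $K(f)\leqslant^+j+3\log j$ and*

$$\limsup_{n\to\infty}\frac1{m(L_n)}\sum_{x\in L_n}\big(P(x)-P_{f(l(x))}(x)\big)\leqslant^*2^{-j}.$$

*(c) If all values $P(x)$ are rational, then $\sum_{l(x)\leqslant n}\big(P(x)-P_n(x)\big)=o(R_n)$.*

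*Proof.* Apply Proposition 1 to $w(v,s)=\sum_{l(x)=v}\big(P_s(x)-P_{s-1}(x)\big)$, and use $m(L_n)=^*R_n$. □

For $P=m$ this gives

$$m(L_n)\sim\lambda R_n,\qquad\text{where }\lambda=1-\sum_x\partial m(x).\tag{4}$$

By (2), $0<\lambda\leqslant1$. For $m(x)=2^{-K(x)}$ one has $\lambda=1$. By (1) and (4), a typical element of $L_n$ is longer than any fixed computable function of $n$.

**Corollary 1.** *Every computably enumerable set $A$ has a density. For every $\varepsilon>0$ it has a decidable subset $B$ with $D(A\setminus B)\leqslant\varepsilon$.*

*Proof.* Let $P_t(x)=m_t(x)$ if $x$ has entered $A$ by time $t$, and $P_t(x)=0$ otherwise. The density exists by Theorem 2(a) and (4). Take $f$ from Theorem 2(b) with $j$ large, and let $B$ contain the $x$ that enter $A$ by time $f(l(x))$. Each $x\in A\setminus B$ contributes $m(x)$ to the sum in (b). □

## 2 Long strings and complexity of complexity

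**Theorem 3.** *For every $j\geqslant1$ there is a total computable $F\geqslant K$ with*

$$K(F)\leqslant^+j+3\log j\qquad\text{and}\qquad D\{x:F(x)\neq K(x)\}\leqslant^*2^{-j}.$$

*Proof.* Apply Theorem 2(b) to $P_t(x)=2^{-K_t(x)}$. Choose $c$ such that $K(x)\leqslant2l(x)+c$ for all $x$, and let

$$F(x)=\min\{K_{f(l(x))}(x),\ 2l(x)+c\}.$$

If $F(x)\neq K(x)$, then $P(x)-P_{f(l(x))}(x)\geqslant2^{-K(x)-1}\geqslant^*m(x)$. This gives the bound. The density exists because $\{x:F(x)>K(x)\}$ is computably enumerable. □

A finite table of values is correct on most of the mass of one given tail. The next theorem provides a single algorithm for all tails.

**Theorem 4.** *Let $H$ be either $K$ or $C$. For every $\varepsilon>0$ there is a total computable $G$ such that for all $n$*

$$m\{x\in L_n:G(x)\neq H(x)\}\leqslant\varepsilon\,m(L_n).$$

*Proof.* It suffices to find $G$ with $\overline D\{G\neq H\}<\varepsilon$. The inequality then holds for all $n$ from some $n_0$ on. After $G$ is corrected on the strings of length at most $n_0$, it holds for smaller $n$ too. For $K$, such a function is given by Theorem 3. For $C$, it is constructed in the appendix. □

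The error in Theorem 3 cannot be made much smaller.

**Proposition 2.** *For $k\geqslant1$, $\ \underline D\{x:K(K(x)|x)>k\}\geqslant^*k^{-2}2^{-k}$.*

The proof is in the appendix.

**Corollary 2.** *For large $k$, each of the quantities*

$$\underline D\{x:K(K(x)|x)>k\},\qquad\overline D\{x:K(K(x)|x)>k\},\qquad\min_{K(F)\leqslant k}\overline D\{F\neq K\}$$

*is $\geqslant^*k^{-2}2^{-k}$ and $\leqslant^*k^32^{-k}$. Here $F$ ranges over the total computable functions. In particular, no such function equals $K$ with density one.*

*Proof.* If $F(x)=K(x)$, then $K(K(x)|x)\leqslant^+K(F)$. So the lower bounds follow from Proposition 2. The upper bounds follow from Theorem 3 with $j=\lfloor k-3\log k\rfloor-c$, for a large constant $c$. □

One might try to obtain the upper bound by repeating Gács's argument inside each $L_n$. But the bound is false without the limit.

**Proposition 3.** *For every large $k$ there is an $n$ such that*

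$$m\{x\in L_n:K(K(x)|x)>k\}\geqslant^*k^{-2}\,m(L_n).$$

The proof is in the appendix.

## 3 m-sophistication and sophistication

Following [4], let $t_k=\min\{t:R_t\leqslant2^{-k}\}$. The $m$-sophistication with slack $c\geqslant0$ and the $(m,m)$-sophistication are

$$k_c(x)=\min\{k:K_{t_k}(x)\leqslant K(x)+c\},\qquad k'(x)=\min\{k:m_{t_k}(x)\geqslant m(x)/2\}.$$

Let $\kappa(n)=\min\{k:n\leqslant t_k\}$. Since $t_k\to\infty$ and $R_{t_k}\leqslant2^{-k}<R_{t_k-1}$ for large $k$, equation (1) gives

$$R_{t_k}\sim2^{-k}.\tag{5}$$

In [4], sophistication is introduced with prefix-free functions and then related to probabilistic sufficient statistics [10]. Only the probabilistic version is treated here:

$$k_c^{\mathrm{soph}}(x)=\min\{K(P):K(P)-\log P(x)\leqslant K(x)+c\},$$

where $P$ ranges over all computable probability distributions on strings. Fix $c_0$ such that the distribution concentrated on $x$ has complexity at most $K(x)+c_0$. For $c\geqslant c_0$ one has $k^{\mathrm{soph}}_c(x)\leqslant^+2l(x)$.

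**Lemma 2.** *For each of the following families, the symmetric difference with $L_n$ satisfies $m(A_n\triangle L_n)=o(R_n)$.*

*(i) $A_n=\{x:K_n(x)>K(x)+c\}$, for a fixed $c\geqslant0$.*

*(ii) $A_n=\{x:m_n(x)<m(x)/2\}$.*

*(iii) $A_n=\{x:k_c^{\mathrm{soph}}(x)>n\}$, for a fixed $c\geqslant c_0$.*

*Proof.* In cases (i) and (ii), $L_n\subseteq A_n$. For (i), let $P_t(x)=2^{-K_t(x)}$. For (ii), let $P_t(x)$ be $m_t(x)$ rounded down to a power of two, or 0 if $m_t(x)=0$. In both cases the limit $P(x)$ is a power of two, $m\leqslant^*P$, and every $x\in A_n$ satisfies $P_n(x)\leqslant P(x)/2$. By Theorem 2(c),

$$m(A_n\setminus L_n)\leqslant^*\sum_{l(x)\leqslant n}\big(P(x)-P_n(x)\big)=o(R_n).$$

In case (iii), $A_n\subseteq L_{\lfloor n/3\rfloor}$ for large $n$. So $m(A_n\setminus L_n)=o(R_n)$ by (1) and (4). It remains to bound $m(L_n\setminus A_n)$.

Call a program $p$ *good* if $\Phi(p)$ is an index of a computable probability distribution $P^p$. For every $p$, define $g_p(s)$ as follows. If $p$ has not halted within $s$ steps, let $g_p(s)=0$. Otherwise, run the algorithm with index $\Phi(p)$ for $s$ steps, on each $x$ with $l(x)\leqslant s$ and each precision $2^{-h}$ with $h\leqslant s$. An output $y$ proposes the lower bound $y-2^{-h}$ for $x$, and 0 is always proposed. Let $g_p(s)$ be the sum over these $x$ of the largest proposed bounds.

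The function $g_p(s)$ is computable and nondecreasing in $s$. If $p$ is good, then $g_p(s)\leqslant1-P^p(L_s)$ and $g_p(s)\to1$. Let

$$i_p(s)=\max\{i\leqslant s:g_p(s)\geqslant1-2^{-i}\},\qquad w(v,s)=2^{-v}\sum_{l(p)=v}\big(2^{-i_p(s-1)}-2^{-i_p(s)}\big).$$

Only programs that halt within $s$ steps contribute at time $s$, so $w$ is an array with $|w|\leqslant1$. The total contribution of $p$ is rational, whether $i_p$ is bounded or not. Hence all row sums are rational. For good $p$,

$$P^p(L_n)\leqslant2^{-i_p(n)}=\sum_{s>n}\big(2^{-i_p(s-1)}-2^{-i_p(s)}\big).$$

If $x\notin A_n$, then some good $p$ with $l(p)\leqslant n$ satisfies $2^{-K(x)}\leqslant2^{c-l(p)}P^p(x)$. Therefore

$$m(L_n\setminus A_n)\leqslant^*\sum_{p\text{ good},\ l(p)\leqslant n}2^{-l(p)}P^p(L_n)\leqslant w[v\leqslant n<s].$$

This is $o(R_n)$ by Proposition 1(c). □

**Theorem 5.** *Let $\sigma(x)$ be $k_c(x)$ with $c\geqslant0$, or $k'(x)$, or $\kappa(k_c^{\mathrm{soph}}(x))$ with $c\geqslant c_0$.*

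*(a) $m\{x:\sigma(x)>k\}\sim\lambda2^{-k}$, with $\lambda$ as in (4).*

*(b) For every set $A$ that has a density,*

$$\lim_{k\to\infty}\frac{m\{x\in A:\sigma(x)>k\}}{m\{x:\sigma(x)>k\}}=D(A).$$

*(c) $\sigma(x)=\kappa(l(x))$ on a set of density one.*

*Proof.* With the corresponding family of Lemma 2, one has $\{\sigma>k\}=A_{t_k}$. Also $\{x:\kappa(l(x))>k\}=L_{t_k}$. By Lemma 2, (4) and (5),

$$m(A_{t_k}\triangle L_{t_k})=o(2^{-k})\qquad\text{and}\qquad m(L_{t_k})\sim\lambda2^{-k}.$$

This proves (a) and (b).

Suppose $x\in L_n$ and $\sigma(x)\neq\kappa(l(x))$. Then $x\in A_{t_k}\triangle L_{t_k}$ for $k=\kappa(l(x))$ or $k=\kappa(l(x))-1$. So these strings have mass at most

$$\sum_{k\geqslant\kappa(n)-1}m(A_{t_k}\triangle L_{t_k})=o(2^{-\kappa(n)}).$$

Since $m(L_n)\geqslant m(L_{t_{\kappa(n)}})\sim\lambda2^{-\kappa(n)}$, claim (c) follows. □

Thus the instability of $k_c$ in $c$, shown in [4], has density zero for any two fixed slacks. By (b), Theorem 3 also applies to strings of high $m$-sophistication. As the threshold grows, one fixed program computes their complexity with limiting probability at least $1-\varepsilon$.

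A *sumtest* for $m$ is an integer function $d$ with $\sum_xm(x)2^{d(x)}\leqslant1$. Within logarithmic terms, $m$-sophistication is a sumtest [4]. For sophistication, no computable rescaling achieves this.

**Corollary 3.** *Fix $c\geqslant c_0$. Then*

$$m\{x:k_c^{\mathrm{soph}}(x)>n\}\sim m(L_n),$$

*and on a set of density one*

$$t_{k_c(x)-1}<k_c^{\mathrm{soph}}(x)\leqslant t_{k_c(x)}.$$

*If $h$ is computable, nondecreasing and unbounded, then $h(k_c^{\mathrm{soph}}(x))$ is not a sumtest for $m$.*

*Proof.* The first claim follows from Lemma 2(iii) and (4). By Theorem 5(c), $\kappa(k_c^{\mathrm{soph}}(x))=k_c(x)$ with density one, which is the second claim. If $h(k_c^{\mathrm{soph}})$ were a sumtest, then for large $n$

$$R_n\leqslant^*m\{x:k_c^{\mathrm{soph}}(x)>n\}\leqslant2^{-h(n)}.$$

This would make $\Omega$ computable. □

By [4, Lemma 3], $t_k\geqslant BB(k-O(1))$, where $BB(k)$ is the largest output of a program of length at most $k$. So the gap between the two notions of sophistication is typically of Busy Beaver size.

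It is essential that the models have total mass 1. For $F$ as in Theorem 3, the computable semimeasure $2^{-F}$ satisfies the sufficiency inequality with slack $K(F)+O(1)$ wherever $F=K$. If such models were admitted, then for large $c$ sophistication would be bounded on a set of density close to 1.

## Appendix: Remaining proofs

*Proof of Theorem 4 for plain complexity.* Let $0<\varepsilon<1/3$. A computable $G$ with $\overline D\{G\neq C\}\leqslant3\varepsilon$ is constructed, which suffices. By Theorem 3, choose a computable $F\geqslant K$ with $D\{F\neq K\}\leqslant\varepsilon$. Constants below may depend on $F$ and $\varepsilon$.

First, most strings are listed in order of $F$. The array

$$w(v,s)=\sum\{2^{-F(x)}:l(x)=s,\ \min(F(x),s)=v\}$$

has finitely many nonzero entries in each row. By Proposition 1(c), there is a computable nondecreasing $f$ for which $\partial w[s>f(v)]$ is as small as desired. Let

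$$B=\{x:l(x)\leqslant f(F(x))\},\qquad E=\{x\in B:F(x)=K(x)\}.$$

A string $x\notin B$ with $F(x)=K(x)$ contributes $2^{-F(x)}\geqslant^*m(x)$ to an entry with $s=l(x)>f(v)$. So $f$ can be chosen such that $\underline D(E)\geqslant1-2\varepsilon$.

The finite set $\{x\in B:F(x)=k\}$ can be computed from $k$. Hence $B$ has a computable listing $y_1,y_2,\dots$ without repetitions, in order of nondecreasing $F$. Let $\rho(y_r)=\lfloor\log r\rfloor$. Then $\rho$ is computable on $B$, and $C(x)\leqslant^+\rho(x)$.

Next, the converse inequality is shown on $E$. Let $u_i=2^{-F(y_{2^i})}$. Since the sequence $2^{-F(y_r)}$ is nonincreasing and summable, $\sum_i2^iu_i<\infty$. For $x\in B$ let

$$Q(x)=\sum\{2^{b/2}u_{\rho(x)}:b\in\mathbb N,\ C(x)<\rho(x)-b\}.$$

This function is lower semicomputable. Its sum is at most $\sum_{i,b}2^{i-b}2^{b/2}u_i<\infty$. If $x\in E$ and $C(x)<\rho(x)-b$ with $b\geqslant0$, then

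$$2^{b/2}2^{-K(x)}\leqslant2^{b/2}u_{\rho(x)}\leqslant Q(x)\leqslant^*2^{-K(x)},$$

so $b$ is bounded. Thus $|C-\rho|\leqslant b_0$ on $E$, for some integer $b_0$.

Finally, the bounded error is removed. For each integer $d$ with $|d|\leqslant b_0$, the set $W_d=\{x\in B:C(x)\leqslant\rho(x)+d\}$ is computably enumerable. By Corollary 1 it has a decidable subset $W'_d$ with $D(W_d\setminus W'_d)\leqslant\varepsilon/(2b_0+1)$. Let $G(x)=\rho(x)+d$ for the least $d$ with $x\in W'_d$, and $G(x)=0$ if there is none. Then $G=C$ on $E\setminus\bigcup_d(W_d\setminus W'_d)$. □

*A game.* Propositions 2 and 3 use a weighted variant of the game method of Bauwens and Shen [6]. The parameters are $k\geqslant1$, an integer $h\geqslant0$, and positive rationals $\eta_1,\dots,\eta_N$, where $N=2^k+1$. Let

$$a_r=(N+1-r)(h+3),\qquad I_r=[a_r-2,\ a_r+h].$$

The intervals $I_r$ are disjoint. The game starts with a set $S_1$ of $2^{a_1}$ strings. In round $r$, total weight $\eta_r$ is spread evenly over the $2^{a_r}$ elements of $S_r$. The round ends when, for at least half of the $x\in S_r$, some $i\in I_r$ with $K(i|x)\leqslant k$ has been found. Then $S_{r+1}$ consists of the first $2^{a_{r+1}}$ of these strings.

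For each $x$, at most $2^k$ numbers $i$ satisfy $K(i|x)\leqslant k$. Hence some round $r\leqslant N$ never ends.

**Lemma 3.** *If round $r$ never ends and $K(x)\leqslant a_r+h$ on $S_r$, then at least a quarter of the $x\in S_r$ satisfy $K(K(x)|x)>k$.*

*Proof.* More than half of the $x\in S_r$ have no $i\in I_r$ with $K(i|x)\leqslant k$. Fewer than $2^{a_r-2}$ of them have $K(x)<a_r-2$. For the others, $K(x)\in I_r$. □

*Proof of Proposition 2.* Let $\delta_s=\Omega_s-\Omega_{s-1}$. For every $k\geqslant1$ and every $s$ with $\delta_s>0$, play the game on strings that begin with $0^s1$, with

$$\eta_1=\dots=\eta_N=\eta=\frac{\delta_s}{k^2N},\qquad h=\lceil\log(1/\eta)\rceil+s.$$

The weight that a string receives in all games together is lower semicomputable, and the total weight is at most $\sum_kk^{-2}$. So $m$ dominates this weight. In particular, $K(x)\leqslant^+a_r+\log(1/\eta)$ on $S_r$, and Lemma 3 applies for all large $s$.

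Each such game thus yields strings with $K(K(x)|x)>k$ that are longer than $s$ and have total mass $\geqslant^*\eta$. For different $s$ these strings are different. Summing over $s>n$ gives mass $\geqslant^*k^{-2}2^{-k}R_n$ inside $L_n$, for all large $n$. □

*Proof of Proposition 3.* For each $k$, games are played one after another, with

$$\eta_r=k^{-2}2^{r-N},\qquad h=N+3k.$$

A game that starts at time $n$ uses strings from $L_n$. If $\Omega_t-\Omega_n>2^{r-N}$ at some time $t$ during its round $r$, the game is abandoned and a new one starts at time $t$.

An abandoned game has spent less than $2\eta_r<2k^{-2}(\Omega_t-\Omega_n)$, and any game spends less than $2k^{-2}$. So the total weight for $k$ is at most $4k^{-2}$, and $m$ dominates the weight summed over all $k$. In particular, $K(x)\leqslant^+a_r+N+2\log k$ on $S_r$. For large $k$ this implies $K(x)\leqslant a_r+h$.

During each abandoned game, $\Omega_t$ increases by more than $2^{1-N}$. Hence there is a last game. Let $n$ be its starting time and $r$ the round that never ends. Since this game is not abandoned, $m(L_n)\leqslant R_n\leqslant2^{r-N}$. By Lemma 3,

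$$m\{x\in L_n:K(K(x)|x)>k\}\geqslant^*\eta_r\geqslant k^{-2}\,m(L_n).\qquad\square$$
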